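# Inference in High-dimensional Multivariate Response Regression with Hidden Batches: a Fourth-power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals in multivariate response regression with hidden variables usually rest on a restriction of the coefficient matrix, for instance that each feature has a small total effect on the responses. We study the case where the hidden variables are batch labels, which take $L$ values and depend arbitrarily on Gaussian features. No such restriction is then needed, and the obstacle becomes computation. We give a polynomial-time procedure that recovers every label from $e^{O(L^4)}s^2$ observations, up to logarithms, where $s$ is the number of active features. It yields the confidence intervals of an analyst who knows the labels. We prove that statistical query algorithms cannot improve the fourth power. When $s$ is a power of the sample size $n$ below $\sqrt n$, the transition therefore occurs at $L\asymp(\log n)^{1/4}$ batches, although exhaustive search needs only about $L^4s$ observations. For affinely independent batch effects, a convex program avoids the exponential cost.

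## 1 Introduction

Studies that record many responses per subject are often carried out in batches, and the batch of a subject is often unrecorded. Bing, Cheng, Feng and Ning (2022) cite this situation to motivate the model
$$Y=\Theta^TX+B^TZ+E. \tag{1}$$
The response $Y\in\mathbb R^m$ and the features $X\in\mathbb R^p$ are observed on $n$ independent subjects. The vector $Z\in\mathbb R^K$ is hidden, and $E$ is independent of $(X,Z)$. All variables are centered, and $\Theta$ has at most $s$ nonzero rows. The joint law of $(X,Z)$ is left unspecified. We write $Z=A^TX+W$ with $W$ uncorrelated with $X$.

For any $p\times K$ matrix $D$, the substitution
$$(\Theta,Z)\mapsto(\Theta+DB,\;Z-D^TX) \tag{2}$$
leaves the data unchanged. Bing et al. exclude it by bounding the $\ell_1$-norms of the rows of $\Theta$ by $M_n$. Their interval for $\Theta_{11}$ requires $M_n\sqrt n=o(m)$, as well as weak confounding.

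A batch label, however, takes finitely many values, and (2) destroys this property. This suggests a question:

> If $Z$ takes $L$ values, can one make inference on $\Theta$ with no restriction on its nonzero rows or on the dependence between $X$ and $Z$? How many batches can an efficient procedure handle?

The answer to the first part is yes. The answer to the second is of order $(\log n)^{1/4}$, for the following reason. Suppose a slope is misestimated by $\delta$, so that a residual is roughly a batch level plus $\delta^TX$. If $\delta^TX$ is close to a difference of two levels, the observation looks like a well-fitted one from another batch. There can be about $L^2$ differences. To see the error, one may have to wait until $\delta^TX$ is about $L^2$ standard deviations from zero, which takes $e^{\Theta(L^4)}$ observations. We prove both an upper and a lower bound of this order.

### 1.1 Related literature

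Existing treatments of (1) and its extensions resolve (2) by negative controls (Gagnon-Bartsch and Speed, 2012), by sparsity across responses (Wang et al., 2017; Du et al., 2023), or by orthogonality of $\Theta$ and $B$ (Bing, Ning and Xu, 2022; Lee and Ning, 2025). Guo et al. (2022) instead require the confounding to be spread over many features. Discrete latent heterogeneity appears in Bonhomme and Manresa (2015), Ma and Huang (2017) and Saha et al. (2026). To our knowledge, its computational cost under unrestricted dependence on the features has not been determined.

Algorithms for mixtures of regressions take the features to be Gaussian within each component (Li and Liang, 2018; Chen et al., 2020; Diakonikolas and Kane, 2020). In our model only the pooled features are Gaussian, and a batch can occupy any measurable set. List-decodable regression (Karmalkar et al., 2019) and linearization (Vidal et al., 2005) have costs in which the exponent of the dimension grows with the number of components. Ours does not.

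Our procedure borrows several devices. Second moments of the features, given that a residual is unusual, are used by Chen et al. (2021) and Diakonikolas et al. (2025) for multi-index models. Descent along random directions is used by Li and Liang (2018). Our semidefinite program is a variant of the dual relaxation of sparse PCA (d'Aspremont et al., 2007), and our selection rule is a variant of least median of squares (Rousseeuw, 1984). The last step is the debiasing method of Javanmard and Montanari (2014). The new ingredient is the use of gaps in the difference set of the levels.

Our lower bound uses the correlation argument of Feldman et al. (2017) and the moment-matching method of Diakonikolas et al. (2017), in the conditional form of Damian et al. (2024). The closest known construction reduces a Gaussian modulo a lattice (Bruna et al., 2021; Gupte et al., 2022). With $L$ levels of spacing $h$, it has moment error $e^{-\Theta(1/h^2)}$ and truncation error $e^{-\Theta(L^2h^2)}$, which balance at $e^{-\Theta(L)}$. To reach $L^4$, we impose the moment conditions of Strang and Fix (1973) on two incommensurate lattices, and thin each to a classical two-scale difference basis.

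### 1.2 Main contributions

The first contribution is a polynomial-time algorithm, *gap descent*, for a regression with an arbitrary $L$-valued offset (Theorem 2). Applied to a few combinations of the responses, it recovers all batches exactly (Theorem 3). For a fixed set of values of $Z$, this gives root-$n$ intervals whenever $s\log(n\vee p\vee m)=o(\sqrt n)$ and $m/\log n\to\infty$ (Theorem 4). The nonzero rows of $\Theta$ are unrestricted, and $A$ need not be small.

The second contribution is a statistical query lower bound with the same exponent $L^4$ (Theorem 5 and Corollary 1).

The third is to locate the source of this cost. Exhaustive search needs a sample size polynomial in $L$. So does a convex program when the batch effects are affinely independent (Theorem 3).

Section 2 treats identifiability, Section 3 the procedure and Section 4 its guarantees. Section 5 lists limitations. Proofs are in the appendices.

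**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. Data matrices are bold, $\mathbb P_n$ is the average over the subsample in use, and $\ell=\log(n\vee p\vee m)$. The number $\kappa\ge2$ is the regularity constant of Section 4.1. The letter $C$ denotes a sufficiently large absolute power of $\kappa$, which may change between occurrences, and $c=1/C$. Numbered constants have the same form and are fixed in the order of their indices.

## 2 Identifiability of $\Theta$

We begin with an elementary observation, valid for every $m$.

**Proposition 1.** *Suppose $X$ is Gaussian with nonsingular covariance. Among models (1) in which $Z$ takes finitely many values, the law of $(X,Y)$ determines $\Theta$.*

**Remark 1** (Boundedness is not enough for inference). The proof uses only that $Z$ is bounded, but boundedness gives no polynomial rate. Let $X\sim N(0,I_p)$ and $B=\mathbf 1^T$, let $U$ be an independent uniform variable on $[-1,1]$, and put $\epsilon=1/(2\sqrt{\log n})$. Compare $(\Theta,Z)=(0,U)$ with $(\epsilon e_1\mathbf 1^T,\,U-\mathrm{clip}(\epsilon X_1))$, where clip truncates to $[-1,1]$. The two samples coincide with probability at least $1-2/n$, while the values of $\Theta_{11}$ differ by $\epsilon$.

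## 3 Methodology

The procedure takes $\kappa$, $s$ and $L$ as inputs. It splits the sample into three equal folds and runs Sections 3.1 and 3.2 on each. Every fold is divided into four parts of size $n_1=\lfloor n/12\rfloor$.

### 3.1 Reduction to scalar regressions

For a response vector $\mathbf y$ on one part, let
$$\mathrm{BP}(\mathbf y;b)\in\arg\min\{\|\vartheta\|_1:\|\mathbf y-\mathbf X\vartheta\|^2\le n_1b\}.$$
On the first part, compute $\check\Theta_j=\mathrm{BP}(\mathbf Y_j;C_0)$ for $j\le m$. On the second, compute the second-moment matrix $\hat S$ of $Y-\check\Theta^TX$. Let $V=(v_1,\dots,v_d)$ contain its unit eigenvectors with eigenvalue at least $m/(4\kappa^2)$. On the third, let $\check\theta_a$ keep the $s$ entries of $\mathrm{BP}(\mathbf Yv_a;C_0m)$ that are largest in absolute value.

Each $v=v_a$ gives a scalar model
$$y=\theta^TX+\zeta+e,\qquad (y,\theta,\zeta,e)=(v^TY,\ \Theta v,\ v^TB^TZ,\ v^TE). \tag{3}$$
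Here $\theta$ is $s$-sparse and $\zeta$ takes at most $L$ values, called levels. Combining the responses allows the levels to be of order $\sqrt m$ while the noise stays of order one. The initial error $\|\check\theta_a-\theta\|$ will be at most $R_0=C_1\sqrt m$.

### 3.2 Estimation of $\Theta v$

Gap descent uses the constants
$$G=3+4\sqrt\kappa,\qquad Q=2^{\lceil\log_2(128\kappa L^3)\rceil},\qquad T_*=96GL^2+8G\log_2Q,$$
$$R_*=3\kappa T_*Q,\qquad I_*=\lceil2000\kappa^2T_*^2\rceil,\qquad \eta=1/(8sQ^2).$$
Thus $T_*\le CL^2$, $I_*\le CL^4$ and $R_*\le CL^5$.

Start from $(\vartheta_0,R)=(\check\theta_a,R_0)$. While $R\ge R_*$, perform the round below and then halve $R$. The last $\vartheta_0$ is the output $\hat\theta_a$. The fourth part of the fold is cut into blocks of equal size $n_0$, with $I_*+2$ fresh blocks per round.

**(i) Guess the levels.** On the first block, let $\mathcal G$ be the set of points of $(R/Q)\mathbb Z$ within $6R\sqrt{\kappa\log n}$ of some residual $y_i-\vartheta_0^TX_i$. List all nonempty $\hat{\mathcal Z}\subseteq\mathcal G$ with at most $L$ points. Give up if there are more than $n$ of them.

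**(ii) Descend.** For each $\hat{\mathcal Z}$, run $\lceil3\cdot10^{I_*}\log n\rceil$ independently randomized trials from $\vartheta=\vartheta_0$. A trial visits the scales $r=R,R/2,\dots,2R/Q$. Define
$$T_r=\min\{x\ge0:\mathrm{dist}(xr,\hat{\mathcal Z}-\hat{\mathcal Z})\ge Gr\},\qquad \Lambda_r=12\kappa^2T_r^2. \tag{4}$$
The trial makes $\lceil160\Lambda_r\rceil$ steps at scale $r$, which is at most $I_*$ steps in total by Lemma 2. The $j$th step of every trial uses the $j$th of the next $I_*$ blocks.

In one step, let $\hat M$ be the average of $X_iX_i^T$ over the observations in
$$\mathcal A=\{\mathrm{dist}(y-\vartheta^TX,\hat{\mathcal Z})\ge(G-2)r\}.$$
Find symmetric matrices $N,U$ with
$$\hat M\preceq2\kappa I_p+N+U,\qquad N\succeq0,\qquad \mathrm{tr}\,N\le\Lambda_r,\qquad\|U\|_\infty\le\eta. \tag{5}$$
Stay at $\vartheta$ if no observation lies in $\mathcal A$ or if (5) is infeasible. Otherwise, stay with probability $1/2$. With the remaining probability, draw a centered Gaussian vector $g$ with covariance $N$ and move to the Euclidean projection of $\vartheta+rg/(40\Lambda_r)$ onto
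$$\mathcal K=\{\vartheta:\|\vartheta-\vartheta_0\|_1\le\sqrt{2s}\,R\}.$$

**(iii) Select.** On the last block, let $\mathrm{sp}(\vartheta)$ be the length of the shortest interval containing at least a fraction $1/(2L)$ of the residuals $y_i-\vartheta^TX_i$. Among the end points of all trials, choose one minimizing sp. Keep its $s$ largest entries in absolute value to obtain the new $\vartheta_0$.

We also analyze two substitutes for gap descent, each using the whole fourth part. *Exhaustive search* minimizes sp over all $s$-sparse vectors, to within an additive error of one.

The *sphere program* is meant for $L=K+1$, the usual coding of a nominal factor. The batch effects then lie on a sphere, whose equation can be linearized. Put $\tilde Y=m^{-1/2}(v_a^TY-\check\theta_a^TX)_{a\le d}$. For $\beta=(D,\Psi,b_0,b_1,b_2)$, define
$$F_\beta=\|\tilde Y\|^2-2X^TD\tilde Y+X^T\Psi X+b_1^TX+b_2^T\tilde Y+b_0.$$
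Solve the convex problem
$$\min_\beta\ \mathbb P_n\|\tilde Y-D^TX\|^2\quad\text{subject to}\quad \mathbb P_n|F_\beta|\le \frac{C_2}{\sqrt m},\quad\|\beta\|_1\le C_2s,\quad\|D\|_1\le C_2\sqrt s, \tag{6}$$
and set $\hat\theta_a=\check\theta_a+\sqrt m\,\hat D_a$, where $\hat D_a$ is the $a$th column of the solution $\hat D$.

### 3.3 Recovery of the batches and inference of $\Theta$

Put $\varepsilon=R_*$ for gap descent and exhaustive search. For the sphere program put $\varepsilon=C_3\sqrt{m\gamma_n}$, where $\gamma_n=s\sqrt{\ell/n}+m^{-1/2}$.

For each pair of subjects, take the estimates from a fold containing neither. Link the pair if their vectors $(v_a^TY_i-\hat\theta_a^TX_i)_{a\le d}$ differ by at most $8\varepsilon\sqrt{\kappa\log n}$ in sup-norm. The connected components are the estimated batches.

Center $\mathbf X$ and $\mathbf Y_1$ within these batches to obtain $\tilde{\mathbf X}$ and $\tilde{\mathbf y}$. With $\hat\Gamma=\tilde{\mathbf X}^T\tilde{\mathbf X}/n$ and $\lambda=C_4\sqrt{\ell/n}$, compute
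$$\hat\Theta_1\in\arg\min_\vartheta\ n^{-1}\|\tilde{\mathbf y}-\tilde{\mathbf X}\vartheta\|^2+\lambda\|\vartheta\|_1,\qquad \hat\omega\in\arg\min\{\omega^T\hat\Gamma\omega:\|\hat\Gamma\omega-e_1\|_\infty\le L^2\lambda\}.$$
Our estimator is
$$\tilde\Theta_{11}=\hat\Theta_{11}+n^{-1}\hat\omega^T\tilde{\mathbf X}^T(\tilde{\mathbf y}-\tilde{\mathbf X}\hat\Theta_1).$$
Its standard error is $\hat\sigma(\hat\omega^T\hat\Gamma\hat\omega/n)^{1/2}$, where $\hat\sigma^2=\|\tilde{\mathbf y}-\tilde{\mathbf X}\hat\Theta_1\|^2/n$.

## 4 Theoretical analysis

### 4.1 Assumptions

**Assumption 1.** $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. For all vectors $u$, $\mathbb Ee^{u^TZ}\le e^{\kappa\|u\|^2/2}$ and $\mathbb Ee^{u^TE}\le e^{\kappa\|u\|^2/2}$.

**Assumption 2.** $K\le\kappa$, $\Sigma_W:=\mathrm{Cov}(W)\succeq I_K/\kappa$, $BB^T\succeq(m/\kappa)I_K$ and $\max_j\|B_j\|^2\le\kappa$. At most $s$ rows of $\Theta$ are nonzero.

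**Assumption 3.** $Z$ takes at most $L$ values, where $L\ge2$.

The first two assumptions correspond to the regularity conditions of Bing et al. (2022), except that we bound the whole spectrum of $\Sigma$. The errors may be correlated. The separation of the batches is
$$\Delta=\min\{\|B^T(z-z')\|:z\ne z'\text{ values of }Z\}.$$
It is of order $\sqrt m$ when the values of $Z$ are fixed.

### 4.2 Exact recovery of the batches

**Lemma 1.** *Under Assumptions 1 and 2, let $n\ge Cs\ell$. With probability at least $1-C/n$,*
$$d\le C,\qquad \max_a\|\check\theta_a-\Theta v_a\|\le R_0,\qquad\|V^TB^Tz\|_\infty\ge c\|B^Tz\|\ \text{ for all }z\in\mathbb R^K.$$

The next theorem is the main algorithmic result. It requires neither separation of the levels nor a lower bound on their probabilities.

**Theorem 2.** *Under Assumptions 1–3, suppose*
$$n\ge e^{CL^4}s^2\ell^2. \tag{7}$$
*With probability at least $1-C/n$, gap descent satisfies $\max_a\|\hat\theta_a-\Theta v_a\|\le R_*\le CL^5$. Its running time is bounded by a polynomial in $(n,p,m)$ that does not depend on $L$.*

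As usual, we count convex programs and eigendecompositions as polynomial-time operations.

**Theorem 3.** *Under Assumptions 1–3, the estimated batches equal the true ones with probability at least $1-C/n$ in each of the following cases.*

1. *Gap descent is used, (7) holds and $\Delta\ge CL^5\sqrt{\log n}$.*
2. *Exhaustive search is used, $n\ge CL^4s\ell$ and $\Delta\ge CL^5\sqrt{\log n}$.*
3. *The sphere program is used, $L=K+1$, $n\ge Cs^2\ell^3$ and $m\ge C\log^2n$.*

For $L$ equally likely batches, coded in $\mathbb R^{L-1}$ with identity covariance, the tail condition on $Z$ holds with $\kappa=L$. Since $C$ is a power of $\kappa$, case 3 is then polynomial in $L$ whenever the other regularity constants are.

### 4.3 Asymptotic normality of $\tilde\Theta_{11}$

Let $\Gamma=\mathbb E[\mathrm{Cov}(X\mid Z)]$.

**Theorem 4.** *Fix $\kappa$ and assume the conditions of one case of Theorem 3. Suppose $E_1\sim N(0,\sigma^2)$ with $\sigma^2\ge1/\kappa$, and $L^4s\ell=o(\sqrt n)$. Then*
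$$\frac{\sqrt n(\tilde\Theta_{11}-\Theta_{11})}{\hat\sigma(\hat\omega^T\hat\Gamma\hat\omega)^{1/2}}\xrightarrow{d}N(0,1),\qquad\hat\omega^T\hat\Gamma\hat\omega\le[\Gamma^{-1}]_{11}+o_{\mathbb P}(1),\qquad\hat\sigma/\sigma\xrightarrow{\mathbb P}1.$$

The theorem holds along every sequence of models satisfying its conditions, so the coverage is uniform.

**Remark 2** (Comparison with Bing et al., 2022). Their Theorem 2 assumes $M_n\sqrt n=o(m)$ and $\|A_{1\cdot}\|\sqrt{\log m}=o(1)$, but allows continuous $Z$. Theorem 4 needs neither condition. In particular, a feature may affect every response, even in the same direction as the batches do.

When $L=K+1$, the mean $\mathbb E[X\mid Z]$ is linear in $Z$. Block inversion then gives
$$[\Gamma^{-1}]_{11}=[\Sigma^{-1}]_{11}+A_{1\cdot}^T\Sigma_W^{-1}A_{1\cdot},$$
which is the variance factor they derive for an oracle observing $Z$.

### 4.4 Necessity of the fourth power

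A statistical query algorithm (Kearns, 1998) adaptively chooses functions $\psi(X,Y)$ with values in $[0,1]$. For each, it receives a number within $\tau$ of $\mathbb E\psi$. Averages of $n$ observations provide a tolerance $\tau$ of order $n^{-1/2}$.

**Theorem 5.** *There is an absolute constant $\kappa_0$, and for each integer $a\ge1$ there are constants $c_a>0$ and $L_a$, with the following property. Let $L\ge L_a$, $p\ge s\ge16$ and $m\ge1$. Consider the models satisfying Assumptions 1–3 with*
$$\kappa=\kappa_0,\quad K=1,\quad\Sigma=I_p,\quad E\sim N(0,I_m),\quad\Delta\ge\sqrt m/L^3,\quad|\Theta_{11}|\ge1/(L\sqrt s).$$
*Suppose a statistical query algorithm with tolerance*
$$\tau\ge\max\{s^{-a},\,e^{-c_aL^4}\}$$
*finds the sign of $\Theta_{11}$ with probability at least $2/3$ in all these models. Then it makes at least $\tau^2e^{\sqrt s/4}/(96\sqrt m)$ queries.*

The proof shows that this remains true when $B$, the law of $Z$ and the support of $\Theta$ are known. Since $a$ is arbitrary, allowing a higher power of $s$ does not lower the power of $L$.

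**Corollary 1.** *Fix $\kappa\ge\kappa_0$, $\alpha\in(0,1/2)$ and $b\ge1$. Let $s=\lceil n^\alpha\rceil\le p\le n^b$ and $\log^6n\le m\le n^b$. Consider the models satisfying Assumptions 1–3 with $\Delta\ge\sqrt m/L^3$ and $E_1\sim N(0,1)$. There are constants $c',C'>0$ such that, as $n\to\infty$:*

1. *If $L\le c'(\log n)^{1/4}$, our polynomial-time procedure gives asymptotically valid intervals of length $O_{\mathbb P}(L/\sqrt n)$.*
2. *If $L\ge C'(\log n)^{1/4}$, a statistical query algorithm with tolerance $1/n$ needs at least $\exp(n^{\alpha/2}/5)$ queries to find the sign of $\Theta_{11}$, even given that $|\Theta_{11}|\ge1/(L\sqrt s)$.*

## 5 Practical considerations

The constants in gap descent are very large. Its purpose is to determine the dependence on $L$, and the sphere program is the more plausible starting point for applications. We have run no numerical experiments.

The analysis uses Gaussian features and does not cover discrete ones such as genotypes. We do not claim that the factor $s^2$ or the power of $L$ in the separation condition is optimal. Finally, Theorem 5 concerns statistical query algorithms and is not a lower bound for all polynomial-time algorithms.

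## A Main proofs

Lemmas 2–6 are proved in Appendix B. The standard facts (F1)–(F5) are stated in Appendix C.

### A.1 Proof of Proposition 1: identifiability

The vector $\mathbb E[Y\mid X]-\Theta^TX=B^T\mathbb E[Z\mid X]$ is bounded. If $\Theta'$ gives the same law, then $(\Theta-\Theta')^TX$ is bounded and Gaussian. Hence $\Theta=\Theta'$. ∎

### A.2 Proof of Lemma 1: the reduction

Suppose an $s$-sparse vector $\theta$ is feasible for $\mathrm{BP}(\mathbf y;b)$. The error $u$ of the solution satisfies $\|u\|_1\le2\sqrt s\|u\|$ and $\|\mathbf Xu\|^2\le4n_1b$. By (F1), $\|u\|\le C\sqrt b$.

The variables $B_j^TZ+E_j$ have sub-Gaussian norm at most $C$. By (F2), every $\Theta_j$ is feasible with probability at least $1-1/n$. Thus $\max_j\|\check\Theta_j-\Theta_j\|\le C$.

Condition on the first part. The coordinates of
$$\check\epsilon=Y-\check\Theta^TX=(\Theta-\check\Theta+AB)^TX+B^TW+E$$
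have sub-Gaussian norm at most $C$, so $\mathbb E\|\check\epsilon\|^4\le Cm^2$. The three terms are uncorrelated. Hence $\mathbb E(w^T\check\epsilon)^2\ge m/\kappa^2$ for every unit vector $w$ in the row space of $B$.

Apply Chebyshev's inequality to $\mathrm{tr}\,\hat S$ and to the $K^2$ entries of $\hat S$ in an orthonormal basis of that space. With probability at least $1-C/n$, we get $\mathrm{tr}\,\hat S\le Cm$ and $w^T\hat Sw\ge m/(2\kappa^2)$ for all such $w$. Therefore $d\le C$, and
$$\frac m{2\kappa^2}\le\frac m{4\kappa^2}+Cm\|V^Tw\|_\infty^2.$$
This gives the third claim.

Finally, $v_a^T(B^TZ+E)$ has sub-Gaussian norm at most $C\sqrt m$. The first paragraph therefore applies on the third part with $b=C_0m$. Keeping the $s$ largest entries at most doubles the distance to an $s$-sparse vector, which gives the second claim. ∎

### A.3 Proof of Theorem 2: gap descent

Condition on the first three parts, on the event of Lemma 1, and fix $v=v_a$. There are at most $C\ell$ rounds, so (7) gives $n_0\ge e^{CL^4}s^2\ell$.

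Suppose a round starts with an $s$-sparse $\vartheta_0$ such that $\|\vartheta_0-\theta\|\le R$, where $R\ge R_*$. We show that it ends with error at most $R/2$, except with probability $O(n^{-3})$. A union bound over rounds and directions then proves the error bound.

**The correct guess is listed.** Put $\pi_*=\exp(-3\kappa T_*^2)\ge e^{-CL^4}$. Call a level frequent if its probability is at least $\pi_*/(4L)$. Let $\hat{\mathcal Z}$ consist of the frequent levels, rounded to $(R/Q)\mathbb Z$.

Except with probability $O(n^{-3})$, every frequent level occurs in the first block, and every residual there is within $5R\sqrt{\kappa\log n}$ of its level. Then $\hat{\mathcal Z}\subseteq\mathcal G$ and $|\mathcal G|\le CL^4\sqrt{\log n}$. The number of guesses is at most $(|\mathcal G|+1)^L$, which is at most $n$ because $\log n\ge CL^4$.

From now on consider this guess. Since $R/Q\ge3\kappa T_*$, the event
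$$\mathcal N=\{\zeta\text{ is not frequent}\}\cup\{|e|>R/Q\}$$
has probability at most $\pi_*/2$.

**Unusual residuals reveal the error.** Fix a scale $r$ and a vector $\vartheta\in\mathcal K$ whose error $\delta=\theta-\vartheta$ satisfies $r/2<\|\delta\|\le r$. Write $t=\delta^TX$. Outside $\mathcal N$,
$$y-\vartheta^TX=t+\hat\zeta+e',\qquad\hat\zeta\in\hat{\mathcal Z},\qquad|e'|\le3R/(2Q)\le r. \tag{8}$$
If also $|t-rT_r|\le r$, then (4) shows that the residual is at distance at least $(G-2)r$ from $\hat{\mathcal Z}$. In other words, $\mathcal A$ occurs.

The variance of $t/r$ lies in $[1/(4\kappa),\kappa]$, and $T_r\ge G$. Hence
$$\mathbb P(|t-rT_r|\le r)\ge(2\pi\kappa)^{-1/2}e^{-2\kappa T_r^2}\ge2e^{-3\kappa T_r^2}.$$
As $T_r\le T_*$ by Lemma 2, it follows that
$$\mathbb P(\mathcal A)\ge e^{-3\kappa T_r^2}\ge\pi_*,\qquad\mathbb P(\mathcal N\mid\mathcal A)\le1/2. \tag{9}$$
On $\mathcal A\setminus\mathcal N$, (8) forces $|t|\ge(G-3)r=4\sqrt\kappa\,r$. With $M=\mathbb E[XX^T\mid\mathcal A]$ and $\bar\delta=\delta/\|\delta\|$, we conclude that
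$$\bar\delta^TM\bar\delta\ge8\kappa. \tag{10}$$

Call a step *inaccurate* if $r/2<\|\delta\|\le r$ and $\hat M$ is undefined or $\|\hat M-M\|_\infty>\eta$. The current iterate is independent of the current block. By (9), at least $n_0\pi_*/2$ observations fall in $\mathcal A$, except with probability $e^{-n_0\pi_*/8}$. Given their indices, they are independent draws from the conditional law. Under that law, (F2) bounds the sub-exponential norm of each $X_jX_k$ by $CL^4$.

Bernstein's inequality now shows that a given step is inaccurate with probability at most $n^{-5}$. There are at most $n$ trials, each of at most $n$ steps. So no step is inaccurate, except with probability $n^{-3}$.

**A step makes progress with constant probability.** Consider a step with $r/2<\|\delta\|\le r$ that is not inaccurate. By (9) and Lemma 3, problem (5) is feasible with $U=\hat M-M$.

Both $\theta$ and $\vartheta$ lie in $\mathcal K$, and $\|\delta\|>R/Q$. Thus $\|\bar\delta\|_1^2\le8sQ^2=1/\eta$. By (10), every solution of (5) satisfies
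$$\bar\delta^TN\bar\delta\ge8\kappa-2\kappa-2\ge1.$$
Consequently $\mathbb P(\bar\delta^Tg\ge1/2)\ge0.3$, while $\mathbb P(\|g\|^2>10\Lambda_r)\le0.1$. With probability at least $1/10$, the step moves and
$$\Big\|\delta-\frac{rg}{40\Lambda_r}\Big\|^2\le\|\delta\|^2-\frac{r^2}{80\Lambda_r}+\frac{r^2}{160\Lambda_r}=\|\delta\|^2-\frac{r^2}{160\Lambda_r}. \tag{11}$$
Projection onto $\mathcal K$ does not increase the distance to $\theta$.

**Some trial succeeds.** Call a step *lucky* in any of these cases:

- $\|\delta\|\le r/2$ and it stays;
- it moves and (11) holds;
- $\|\delta\|>r$, or it is inaccurate.

Given all the data, the trials are independent, and each step is lucky with conditional probability at least $1/10$. Therefore some trial has only lucky steps, except with probability $n^{-3}$.

If no step is inaccurate, induction shows that this trial enters scale $r$ with error at most $r$ and leaves it with error at most $r/2$. Its final error is at most $R/Q$.

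**Selection.** There are at most $n^2$ end points, and they are independent of the last block. By (F3), the hypothesis of Lemma 4 holds for all of them, except with probability $n^{-3}$. The selected vector thus has error at most
$$16\kappa L^{5/2}(R/Q+1)\le32\kappa L^3R/Q\le R/4.$$
After thresholding, the error is at most $R/2$.

Under (7), the numbers of rounds, guesses, trials and steps are each at most $n$. This gives the running time. ∎

### A.4 Proof of Theorem 3: exact recovery

Work on the event of Lemma 1. Suppose that $\max_a\|\hat\theta_a-\Theta v_a\|\le\varepsilon$ in every fold, and note that $\varepsilon\ge1$. With probability at least $1-C/n$, every subject outside a fold satisfies
$$\max_a|v_a^TY_i-\hat\theta_a^TX_i-v_a^TB^TZ_i|\le4\varepsilon\sqrt{\kappa\log n}.$$
Distinct values of $V^TB^TZ$ differ by at least $c\Delta$ in sup-norm. All pairs are therefore classified correctly if $\Delta\ge C\varepsilon\sqrt{\log n}$. Case 1 now follows from Theorem 2.

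**Case 2.** Consider the sets $\{(x,e):\delta^Tx+e\in I\}$, with $\delta$ $2s$-sparse and $I$ an interval. Each is an intersection of two half-spaces in at most $2s+1$ coordinates. They cut out at most $e^{Cs\ell}$ subsets of any $2n$ points. By (F3), the hypothesis of Lemma 4 holds simultaneously for all $s$-sparse $\vartheta$. Since $\mathrm{sp}(\hat\theta_a)\le\mathrm{sp}(\theta)+1$, the error is at most $4\sqrt\kappa L^2(4\sqrt{\kappa L}+1)\le R_*$.

**Case 3.** We have $\tilde Y=D_*^TX+HZ+\tilde e$, where
$$H=V^TB^T/\sqrt m,\qquad\tilde e=V^TE/\sqrt m,$$
and the columns $(\Theta v_a-\check\theta_a)/\sqrt m$ of $D_*$ are $2s$-sparse with norm at most $C$. The $K$ singular values of $H$ lie in $[c,C]$.

Because $\mathrm{Cov}(Z)\succeq I_K/\kappa$, the $K+1$ values of $Z$ are affinely independent. Every function of $Z$ therefore has the form
$$f(Z)=\mathbb Ef+u^TZ,\qquad\|u\|^2\le\kappa\,\mathrm{Var}f.$$
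First take $f=1\{Z=z\}$, with mean $\pi_z$. Then $u^T(z-z')=1$ for $z'\ne z$, so $\Delta\ge c\sqrt m$. Moreover $\pi_z(1-\pi_z)^4\le\mathbb E(u^TZ)^4\le C\pi_z^2$, so $\pi_z\ge c$.

Next take $f=\|HZ\|^2$. This gives $\|HZ\|^2=o^THZ+o_0$ with $\|o\|,|o_0|\le C$. Define $\beta_*$ by
$$F_{\beta_*}=\|\tilde Y-D_*^TX\|^2-o^T(\tilde Y-D_*^TX)-o_0.$$
Its $D$-component is $D_*$, and it obeys the norm constraints in (6). On the data it equals $\|\tilde e\|^2+(2HZ-o)^T\tilde e$, whose second moment is at most $C/m$. By Chebyshev's inequality, $\beta_*$ is feasible with probability at least $1-C/n$.

Below, expectations are over a new observation. Apply (F5) to the monomials of degree at most two in $(X,\tilde Y)$. Feasibility of $\hat\beta$ and $\beta_*$ gives $\mathbb E|F_{\hat\beta}-F_{\beta_*}|\le C\gamma_n$.

This difference is affine in $\tilde Y$. Integrating out $\tilde e$ and using Jensen's inequality gives $\mathbb E|g_Z(X)|\le C\gamma_n$, where
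$$g_z(x)=q(x)-2x^T\Xi Hz+b^THz,\qquad\Xi=\hat D-D_*.$$
The quadratic polynomial $q$ and the vector $b$ do not depend on $z$.

By (F4), $\mathbb P(|g_z(X)|<c\|g_z\|_{L^2})\le\pi_z/2$. Whatever the dependence between $X$ and $Z$, this yields
$$\mathbb E\big[|g_z(X)|1\{Z=z\}\big]\ge c\|g_z\|_{L^2}.$$
Thus $\|g_z\|_{L^2}\le C\gamma_n$ for every $z$. Taking the variance of $g_z-g_{z'}$ gives $\|\Xi H(z-z')\|\le C\gamma_n$. Averaging over $z'$ with the law of $Z$ gives $\|\Xi Hz\|\le C\gamma_n$. Since $L\le\kappa+1$,
$$|\mathbb EX^T\Xi HZ|\le\sum_z\mathbb E|X^T\Xi Hz|\le C\gamma_n.$$

Optimality in (6) means that
$$\mathbb P_n\big[\|\Xi^TX\|^2-2X^T\Xi(\tilde Y-D_*^TX)\big]\le0.$$
The coefficients of this polynomial have $\ell_1$-norm at most $Cs$. By (F2), its expectation is at most $C\gamma_n$. Combining the last two displays gives $\|\Xi\|_F^2\le C\gamma_n$, so the error is at most $\varepsilon=C_3\sqrt{m\gamma_n}$.

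Finally, the conditions of case 3 give $\gamma_n\log n\le c$, and hence $\Delta\ge C\varepsilon\sqrt{\log n}$. ∎

### A.5 Proof of Theorem 4: asymptotic normality

By Theorem 3, it suffices to analyze the statistic computed with the true batches. Let $P$ be the projection onto the span of their indicator vectors, and let $\bar X=X-\mathbb E[X\mid Z]$. Then $\tilde{\mathbf X}=(I-P)\bar{\mathbf X}$.

For a unit vector $u$, the variable $u^T\mathbb E[X\mid Z]$ takes at most $L$ values. Hence $\mathbb P(|u^T\bar X|\le x)\le CLx$, which implies $\Gamma\succeq cL^{-2}I_p$. In particular, $\omega=\Gamma^{-1}e_1$ has norm at most $CL^2$.

With probability at least $1-L/n$, every observed batch has probability at least $n^{-2}$. Given such labels, the variables $u^T\bar X_i$ are independent and centered, with sub-Gaussian norm at most $C\sqrt{\log n}$ by (F2). With probability tending to one, therefore,
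$$n^{-1}\|P\bar{\mathbf X}u\|^2\le CL\ell\log n/n=o(\sqrt{\ell/n})\qquad\text{for all }u\in\{e_1,\dots,e_p,\omega/\|\omega\|\}.$$
Together with Bernstein's inequality for $\bar{\mathbf X}^T\bar{\mathbf X}/n$, this gives
$$|u^T(\hat\Gamma-\Gamma)u'|\le C\sqrt{\ell/n} \tag{12}$$
for all $u,u'$ in that set.

Thus $\omega$ is feasible for the program defining $\hat\omega$, and $\hat\omega^T\hat\Gamma\hat\omega\le[\Gamma^{-1}]_{11}+CL^4\sqrt{\ell/n}$. By Cauchy–Schwarz, also $\hat\omega^T\hat\Gamma\hat\omega\ge(1-L^2\lambda)^2/\hat\Gamma_{11}\ge c$.

Let $\delta=\hat\Theta_1-\Theta_1$, and let $S$ be the support of $\Theta_1$. With probability tending to one, $\|\tilde{\mathbf X}^T\mathbf E_1\|_\infty\le n\lambda/4$. The basic inequality for the lasso then reads
$$\delta^T\hat\Gamma\delta\le\tfrac32\lambda\|\delta_S\|_1-\tfrac12\lambda\|\delta_{S^c}\|_1.$$
It gives $\|\delta\|_1\le4\sqrt s\|\delta\|$, so (12) yields $\delta^T\hat\Gamma\delta\ge cL^{-2}\|\delta\|^2$. Consequently $\|\delta\|_1\le CL^2s\lambda$ and $\delta^T\hat\Gamma\delta=o(1)$. The latter bound, with $\mathrm{rank}\,P\le L$, proves the consistency of $\hat\sigma$.

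Finally,
$$\sqrt n(\tilde\Theta_{11}-\Theta_{11})=n^{-1/2}\hat\omega^T\tilde{\mathbf X}^T\mathbf E_1+\sqrt n(e_1-\hat\Gamma\hat\omega)^T\delta.$$
Given $(\mathbf X,\mathbf Z)$, the first term is exactly $N(0,\sigma^2\hat\omega^T\hat\Gamma\hat\omega)$. The second is at most $CL^4s\ell/\sqrt n=o(1)$ in absolute value. ∎

### A.6 Proofs of Theorem 5 and Corollary 1: the lower bound

**The models.** Apply Lemma 6 with $k=8a+3$ and $J=\lfloor L/14\rfloor$. It provides $h$, $T=Jh$, a pair $(t,w)$ and a set $\mathcal Z$ with at most $L$ points.

Let $u\in\mathbb R^p$ have its first $s$ entries in $\{\pm s^{-1/2}\}$ and the rest zero. Draw $X\sim N(0,I_p)$, put $t=u^TX$, and draw $w$ from its conditional law given $t$. Define
$$\zeta=(w-t)1\{w-t\in\mathcal Z\},\qquad Z=\frac{\zeta-\mathbb E\zeta}T,\qquad B=\mathbf 1^T,\qquad\Theta=\frac{u\mathbf 1^T}T.$$
Let $P_u$ be the resulting law of $(X,Y)$.

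Since $|\zeta|/T\le\sqrt2+|t|$, the variable $Z$ is sub-Gaussian with an absolute constant. The variables $w$ and $t$ are uncorrelated, $\mathrm{Var}(w/T)\ge1/12$, and $(\zeta-w+t)/T\to0$ in $L^2$ as $J\to\infty$. Hence $\Sigma_W\ge1/20$ for large $L$. Also $\Delta\ge\sqrt m/(3J^3)\ge\sqrt m/L^3$ and $|\Theta_{11}|=1/(T\sqrt s)\ge1/(L\sqrt s)$. So $P_u$ belongs to the stated class.

Let $P_u^\circ$ be the law of $(X,Y^\circ)$, where $Y^\circ=\mathbf 1(w-\mathbb E\zeta)/T+E$. By Lemma 6(iv), for suitable $c_a$ and $L_a$,
$$\|P_u-P_u^\circ\|_{\rm TV}\le2e^{-h^2J^4/2}\le\tau/2. \tag{13}$$

**Near orthogonality.** Let $P_0$ be the product of the two marginals of $P_u^\circ$. It does not depend on $u$. Put $\mathcal L_u=dP_u^\circ/dP_0$.

This ratio depends on the response only through $\bar y=\mathbf 1^TY^\circ/\sqrt m$. Given $t$, the density $p(\bar y\mid t)$ is a mixture of unit-variance normal densities with means in a fixed interval of length $\sqrt{2m}$. Therefore
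$$\mathbb E_0\mathcal L_u^2\le\int\sup_tp(\bar y\mid t)\,d\bar y\le1+\sqrt m.$$

Expand $\mathcal L_u=\sum_{j\ge0}\alpha_j(Y^\circ)H_j(u^TX)$ in orthonormal Hermite polynomials, where $\alpha_j=\mathbb E[H_j(t)\mid Y^\circ]$. We have $\alpha_0=1$ and $\mathbb E\alpha_j^2\le1$. Lemma 6(ii) gives $\alpha_1=\dots=\alpha_k=0$. If $|u^Tu'|\le s^{-1/4}$, then
$$|\mathbb E_0(\mathcal L_u-1)(\mathcal L_{u'}-1)|=\Big|\sum_{j>k}\mathbb E\alpha_j^2\,(u^Tu')^j\Big|\le2s^{-2a-1}\le\tau^2/8. \tag{14}$$

Two independent random sign vectors violate $|u^Tu'|\le s^{-1/4}$ with probability at most $2e^{-\sqrt s/2}$. There is thus a family $\mathcal U$, of even size at least $e^{\sqrt s/4}/2$, in which all distinct pairs satisfy it. Replacing some $u$ by $-u$, we arrange that exactly half have $u_1>0$.

**Counting queries.** For a query $\psi$, let $\mathcal B$ be the set of $u\in\mathcal U$ with $|\mathbb E_0\psi(\mathcal L_u-1)|>\tau/2$. Sum these quantities over $\mathcal B$, and apply Cauchy–Schwarz and (14):
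$$|\mathcal B|^2\tau^2/4\le|\mathcal B|\sqrt m+|\mathcal B|^2\tau^2/8.$$
Hence $|\mathcal B|\le8\sqrt m/\tau^2$. For $u\notin\mathcal B$, (13) shows that $\mathbb E_0\psi$ is an admissible answer under $P_u$.

Let the oracle give this answer whenever it is admissible. Fix the random seed of an algorithm with $q$ queries, and run it with the answers $\mathbb E_0\psi$. This is its actual run for all but $8q\sqrt m/\tau^2$ members of $\mathcal U$, and its output is wrong for at least half of $\mathcal U$. Averaging over $u$ and the seed gives
$$\frac23\le\frac12+\frac{8q\sqrt m}{\tau^2|\mathcal U|}.$$
This proves Theorem 5.

For part 1 of Corollary 1, a small $c'$ ensures (7), and $m\ge\log^6n$ ensures the separation condition. Theorem 4 applies, and $[\Gamma^{-1}]_{11}\le CL^2$ by Section A.5. For part 2, take $a=\lceil1/\alpha\rceil$, $C'=c_a^{-1/4}$ and $\tau=1/n$ in Theorem 5. ∎

## B Technical lemmas

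### B.1 Lemmas used in the proof of Theorem 2

The first lemma says that a difference set cannot be dense at many scales.

**Lemma 2.** *For every nonempty $\hat{\mathcal Z}$ with at most $L$ points, the numbers in (4) satisfy $T_r\ge G$ and $\sum_rT_r\le T_*$.*

*Proof.* The set $\mathcal D=\hat{\mathcal Z}-\hat{\mathcal Z}$ contains zero, so $T_r\ge G$. The scales with $T_r<8G$ contribute at most $8G\log_2Q$ to the sum.

Suppose $T_r\ge8G$, and put $x=rT_r$. Every point of $[x/2,3x/4]$ is within $Gr\le x/8$ of $\mathcal D$. So $[x/4,x]$ contains at least $T_r/(8G)$ points of $\mathcal D$.

Group these scales by the integer $b$ with $2^b\le rT_r<2^{b+1}$, and let $N_b=|\mathcal D\cap[2^{b-2},2^{b+1})|$. If $r_0$ is the smallest scale in group $b$, that group contributes at most
$$2^{b+2}/r_0\le4T_{r_0}\le32GN_b.$$
Since $\sum_bN_b\le3L^2$, the claim follows. ∎

**Lemma 3.** *Under Assumption 1, let $\mathcal A$ be any event of positive probability. Then $\mathbb E[XX^T\mid\mathcal A]\preceq2\kappa I_p+N$ for some $N\succeq0$ with $\mathrm{tr}\,N\le4\kappa\log(1/\mathbb P(\mathcal A))$.*

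*Proof.* Let $\xi=\Sigma^{-1/2}X$ and $M_0=\mathbb E[\xi\xi^T\mid\mathcal A]$. Let $\Pi$ project onto the eigenvectors of $M_0$ with eigenvalue above two, and let $j$ be its rank. By Jensen's inequality,
$$e^{\mathrm{tr}(\Pi M_0)/4}\le\frac{\mathbb Ee^{\|\Pi\xi\|^2/4}}{\mathbb P(\mathcal A)}=\frac{2^{j/2}}{\mathbb P(\mathcal A)}.$$
Hence $\mathrm{tr}(M_0-2I_p)_+\le4\log(1/\mathbb P(\mathcal A))$. Take $N=\Sigma^{1/2}(M_0-2I_p)_+\Sigma^{1/2}$. ∎

**Lemma 4.** *In (3), put $\delta=\theta-\vartheta$ and $\xi=\delta^TX+e$. Suppose $|\mathbb P_n(\xi\in I)-\mathbb P(\xi\in I)|\le1/(4L^2)$ for every interval $I$. Then*
$$\frac{\|\delta\|}{4\sqrt\kappa L^2}\le\mathrm{sp}(\vartheta)\le4\sqrt{\kappa L}\,(\|\delta\|+1).$$

*Proof.* If $I$ contains a fraction $1/(2L)$ of the residuals, some level $z$ has $\mathbb P_n(\xi\in I-z)\ge1/(2L^2)$. So $\mathbb P(\xi\in I-z)\ge1/(4L^2)$. For $\delta\ne0$, the density of $\xi$ is at most $\sqrt\kappa/\|\delta\|$, which gives the lower bound.

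For $x=2\sqrt{\kappa L}(\|\delta\|+1)$, Chebyshev's inequality and the hypothesis give $\mathbb P_n(|\xi|>x)\le1/(2L)$. Some level $z$ has empirical frequency at least $1/L$. The interval $[z-x,z+x]$ then gives the upper bound. ∎

### B.2 Lemmas used in the proof of Theorem 5

Let $\phi$ be the standard normal density. Restricting it to a fine lattice nearly preserves its moments. With two incommensurate lattices, the errors can be cancelled exactly.

**Lemma 5.** *Fix $k\ge1$. For all sufficiently small $h$, put $h_1=h$ and $h_2=\sqrt2h$. There are probability densities $f_1,f_2\ge\phi/2$, equal to $\phi$ outside $[0,1]$, such that $f_1+f_2=2\phi$ and*
$$h_i\sum_{t\in x+h_i\mathbb Z}t^jf_i(t)=\int t^j\phi(t)\,dt \tag{15}$$
*for $i=1,2$, $0\le j\le k$ and almost every $x$.*

*Proof.* Write $\hat f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$. Say that two functions *agree* at a point if their derivatives of orders $0,\dots,k$ coincide there.

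The left side of (15) is $h_i$-periodic in $x$, with Fourier coefficients $\mathrm i^j\hat f_i^{(j)}(2\pi b/h_i)$, $b\in\mathbb Z$. It is therefore enough that $\hat f_i$ agree with $\hat\phi$ at zero, and with the zero function at the other points of $(2\pi/h_i)\mathbb Z$.

We construct a real function $g_1$, supported in $[0,1]$ and with $\|g_1\|_\infty\le\phi(1)/4$, such that:

- $\hat g_1$ agrees with zero at every point of $(2\pi/h_2)\mathbb Z$;
- $\hat g_1$ agrees with $\hat\phi$ at $\xi_b=2\pi b/h_1$ for every $b\ne0$.

Exchanging $h_1$ and $h_2$ gives a function $g_2$. Then $f_1=\phi-g_1+g_2$ and $f_2=\phi+g_1-g_2$ have the required properties.

For integers $(b,b')\ne(0,0)$, the inequality $|b^2-2b'^2|\ge1$ gives
$$|b-\sqrt2b'|\ge1/(|b|+\sqrt2|b'|). \tag{16}$$
For $b\ne0$, both $b\sqrt2$ and $b/\sqrt2$ are therefore at distance at least $1/(4|b|)$ from $\mathbb Z$. Thus $|1-e^{-\mathrm ih_2\xi_b}|\ge1/|b|$.

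Put $\chi(\xi)=\hat\phi(\xi)(1-e^{-\mathrm ih_2\xi})^{-k-1}$. For $j\le k$, with $C_k$ depending only on $k$,
$$|\chi^{(j)}(\xi_b)|\le C_k|\xi_b|^k|b|^{2k+1}e^{-\xi_b^2/2}.$$
Since $\xi_b^2/2\ge\pi^2b^2/h^2$, the functions
$$q_j(x)=\sum_{b\ne0}\mathrm i^j\chi^{(j)}(\xi_b)e^{\mathrm i\xi_bx}$$
are bounded by $C_ke^{-1/h^2}$. They are real because $\chi(-\xi)=\overline{\chi(\xi)}$.

Define $g_0$ on $[0,(k+1)h_1)$ by solving, for each $x\in[0,h_1)$, the Vandermonde system
$$h_1\sum_{l=0}^k(x+lh_1)^jg_0(x+lh_1)=q_j(x),\qquad0\le j\le k.$$
Set $g_0=0$ elsewhere. Then $\|g_0\|_\infty\le C_kh^{-k-1}e^{-1/h^2}$. Comparing Fourier coefficients shows that $\hat g_0$ agrees with $\chi$ at each $\xi_b$, $b\ne0$.

Let $g_1$ be the $(k+1)$-fold backward difference of $g_0$ with step $h_2$. Its transform is $(1-e^{-\mathrm ih_2\xi})^{k+1}\hat g_0(\xi)$, which has both listed properties. The bounds on its support and size hold for small $h$. ∎

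The last lemma uses only $O(J)$ levels to cover a range of order $J^2$.

**Lemma 6.** *For every $k\ge1$ there are $h\in(0,1)$ and $J_0$ with the following property. For each integer $J\ge J_0$ we have $T:=Jh\ge1$, and there are a random pair $(t,w)$ and a set $\mathcal Z\ni0$ such that:*

*(i) $t\sim N(0,1)$, $0\le w\le\sqrt2T$ and $\mathrm{Var}(w)\ge T^2/12$;*

*(ii) $\mathbb E[t^j\mid w]=\mathbb Et^j$ for $j\le k$;*

*(iii) $|\mathcal Z|\le10J+4$, and distinct points of $\mathcal Z$ differ by at least $h/(3J^2)$;*

*(iv) $w-t\in\mathcal Z$ whenever $|t|\le J^2h$.*

*Proof.* Take $h$ from Lemma 5, small enough that $(k+1)h_2\le1$. Fix $i\in\{1,2\}$ and put $T_i=Jh_i$. We ignore the null set of shifts on which (15) fails.

Let $\mu_w$ give mass $h_if_i(t)$ to each $t\in w+h_i\mathbb Z$. It has the normal moments of orders $0,\dots,k$. Define a thinned measure $\tilde\nu_w$ as follows. On $[-T_i,T_i]$ it equals $\mu_w$. Outside this interval it gives mass $T_if_i(t)$ to each $t\in w+T_i\mathbb Z$. Then
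$$\frac1J\sum_{l=0}^{J-1}\tilde\nu_{x+lh_i}=\mu_x. \tag{17}$$

Let $\rho_w$ be the signed measure on the $k+1$ points of $(w+h_i\mathbb Z)\cap[0,(k+1)h_i)$ whose moments of orders $0,\dots,k$ equal those of $\mu_w-\tilde\nu_w$. These moments involve only Gaussian tails beyond $T_i$, so they tend to zero uniformly in $w$ as $J\to\infty$. The same holds for the masses of $\rho_w$, since $h$ and $k$ are fixed.

At each of these $k+1$ points, $\tilde\nu_w$ has mass at least $h\phi(1)/2$. For large $J$, therefore, $\nu_w=\tilde\nu_w+\rho_w$ is a probability measure with the normal moments up to order $k$.

The shifts $w=x+lh_i$ share the same $k+1$ points. By (17) and linearity, their corrections $\rho_w$ sum to zero. Hence (17) also holds for $\nu_w$.

Now choose $i$ by a fair coin, choose $w$ uniformly on $[0,T_i)$, and draw $t$ from $\nu_w$. Given $i$, (17) shows that $t$ has density $f_i$. So $t\sim N(0,1)$, and (i) and (ii) follow.

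Finally, take
$$\mathcal Z=\bigcup_{i=1,2}h_i\big(\{-J,\dots,2J\}\cup J\{-J,\dots,J\}\big).$$
If $|t|\le T_i$, then $w-t\in h_i\{-J,\dots,2J\}$. If $T_i<|t|\le JT_i$, then $w-t\in T_i\{-J,\dots,J\}$. This proves (iv). Counting and (16) prove (iii). ∎

## C Auxiliary lemmas

We use the following standard facts. In this appendix $n$ is a generic sample size, and $C,c$ are absolute constants.

**(F1)** (Raskutti et al., 2010, Theorem 1.) Let $\mathbf X$ have $n$ independent $N(0,\Sigma)$ rows. With probability at least $1-Ce^{-cn}$, for all $u$,
$$n^{-1/2}\|\mathbf Xu\|\ge\tfrac14\|\Sigma^{1/2}u\|-9\big(\max_j\Sigma_{jj}\log p/n\big)^{1/2}\|u\|_1.$$

**(F2)** (Bernstein.) The average of $n$ independent variables with sub-exponential norm at most $b$ is within $Cb(\sqrt{x/n}+x/n)$ of its mean, with probability at least $1-2e^{-x}$. By Jensen's inequality, conditioning on an event of probability $\pi$ multiplies a sub-exponential norm, or a squared sub-Gaussian norm, by at most $\log_2(2/\pi)$.

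**(F3)** (Vapnik–Chervonenkis.) If a class of sets cuts out at most $\mathcal S$ subsets of any $2n$ points, then
$$\mathbb P\big(\sup|\mathbb P_n-\mathbb P|>x\big)\le8\mathcal Se^{-nx^2/32}.$$
For intervals on the line, $\mathcal S\le(2n+1)^2$.

**(F4)** (Carbery and Wright, 2001, Theorem 8.) A nonzero polynomial $g$ of degree at most two in a nondegenerate Gaussian vector satisfies $\mathbb P(|g|\le x\|g\|_{L^2})\le C\sqrt x$.

**(F5)** Let $\Phi\in\mathbb R^N$ have coordinates with sub-exponential norm at most $b$, and suppose $2\le q:=\log(Nn)\le n$. With probability at least $1-1/n$,
$$\sup_{\|u\|_1\le1}\big|\mathbb P_n|u^T\Phi|-\mathbb E|u^T\Phi|\big|\le Cb\sqrt{q/n}.$$
Indeed, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the $L^q$-norm of the left side by four times that of $\|n^{-1}\sum_i\epsilon_i\Phi_i\|_\infty$, where the $\epsilon_i$ are independent random signs. By (F2), the latter is at most $Cb\sqrt{q/n}$. Markov's inequality completes the argument.
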